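# A Short Proof of the Mixing Threshold for the Ising Model on Convergent Dense Graph Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{G_n\}$ be a sequence of $n$-vertex graphs converging to a graphon $W$ with largest eigenvalue $\lambda_1(W)$. Consider the ferromagnetic Ising model on $G_n$ with edge interaction $\beta/n$ and no external field. A theorem of Acharyya and Štefankovič states that the Glauber dynamics mixes in $O(n\log n)$ steps if $\beta\lambda_1(W)<1$ and needs $e^{\Omega(n)}$ steps if $\beta\lambda_1(W)>1$. We give a short proof, valid for every graphon. The upper bound follows an argument of Hayes. For the lower bound we show that the dynamics stays above a system of independent spins for an exponentially long time. No regularity lemma, free energy, or conductance bound is needed.

**Keywords and phrases** Ising model, mixing time, graph limits, monotone coupling

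## 1 Introduction

Glauber dynamics samples from a spin system by refreshing one spin at a time. Its speed depends on the temperature and on the underlying graph. For the Ising model on the complete graph, mixing changes from fast to exponentially slow at $\beta=1$ (see [11]). Acharyya and Štefankovič [1] located the corresponding threshold for convergent sequences of dense graphs at $\beta=1/\lambda_1(W)$, where $W$ is the limit graphon. The purpose of this paper is to give a simpler proof of their theorem.

The proof of slow mixing in [1] goes through the equilibrium measure. It analyzes the minimizers of the free energy of $W$, transfers this information to $G_n$, and deduces a bottleneck. We work with the dynamics directly. Suppose that independent spins, each subject to a fixed external field, create at every vertex an expected local field that exceeds the fixed one by a constant. By Hoeffding's inequality the actual local fields fall short only with exponentially small probability. Until they do, the Glauber dynamics started from all plus stays above the independent spins. Suitable fixed fields can be written down from the top eigenfunction of $W$. The only property of the equilibrium measure that enters is its symmetry under flipping all spins.

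## 2 Background

Inequalities between vectors or functions are pointwise, and $\tanh$ is applied pointwise. We ignore null subsets of $[0,1]$. We write $x_+=\max(x,0)$, and $\|\cdot\|$ denotes the operator norm on Euclidean space or on $L_2[0,1]$.

### 2.1 Ferromagnetic Ising Model

Let $G=(V,E)$ be a simple graph with $n$ vertices and adjacency matrix $A$. Fix $\beta>0$ and put $J=\frac{\beta}{n}A$. The Ising model is the distribution on $\{-1,+1\}^V$ given by

$$\mu(\sigma)\propto\exp\Big(\frac{\beta}{n}\sum_{\{v,w\}\in E}\sigma(v)\sigma(w)\Big).$$

Note that $\mu(\sigma)=\mu(-\sigma)$. We call $(J\sigma)(v)$ the *local field* at $v$.

### 2.2 Glauber Dynamics

In one step from $\sigma$ we draw $v\in V$ and $\xi\in[-1,1]$ uniformly and independently. The spin at $v$ becomes

$$+1\ \text{ if }\ \xi\le\tanh\big((J\sigma)(v)\big),\qquad -1\ \text{ otherwise.}\tag{1}$$

Two chains are *coupled* if they use the same pair $(v,\xi)$ at every step. The mixing time $\tau_{mix}(G)$ is the least $t$ such that, from every initial state, the law at time $t$ is within total variation distance $1/4$ of $\mu$. The same proofs work with any other constant in $(0,1/2)$.

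### 2.3 Graphons and Convergent Sequences

A *graphon* is a symmetric measurable $W:[0,1]^2\to[0,1]$. The operator $(Tf)(x)=\int_0^1W(x,y)f(y)\,dy$ is compact and self-adjoint on $L_2[0,1]$. Its largest eigenvalue is $\lambda_1(W)=\|T\|$ (see Lemma 3). The *cut norm* of a kernel $U$ is $\|U\|_\square=\sup_{Q,R}|\int_{Q\times R}U|$, where $Q,R\subseteq[0,1]$ are measurable.

Let $G_n$ have $n$ vertices. A partition of $[0,1]$ into sets $I_v$ of measure $1/n$, one for each vertex, turns $G_n$ into the graphon $W_n$ that equals $A_{vw}$ on $I_v\times I_w$. Convergence $G_n\to W$ in cut distance means that these partitions can be chosen so that

$$\|W_n-W\|_\square\to0.$$

The sets $I_v$ need not be intervals. We fix such partitions and let $T_n$ be the operator of $W_n$.

We identify a vector $x\in\mathbb R^V$ with the function equal to $x(v)$ on $I_v$. Then $T_nf$ is a vector for every $f\in L_2[0,1]$, and

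$$\beta T_nx=Jx\quad\text{for all }x\in\mathbb R^V.\tag{2}$$

## 3 Main Result and Related Works

### 3.1 Result for Mixing Time

▶ **Theorem 1** ([1, Theorem 5]). *Let $\beta>0$, let $W$ be any graphon, and let $G_n\to W$, where $G_n$ has $n$ vertices. The Glauber dynamics for the ferromagnetic Ising model on $G_n$, with edge interaction $\beta/n$ and no external field, satisfies the following.*

1. *If $\beta\lambda_1(W)<1$, then $\tau_{mix}(G_n)\le(1+o(1))\dfrac{n\ln n}{1-\beta\lambda_1(W)}$.*
2. *If $\beta\lambda_1(W)>1$, then there is $c=c(W,\beta)>0$ such that $\tau_{mix}(G_n)\ge e^{cn}$ for all large $n$.*

Beyond elementary analysis and probability, the proof uses only the spectral theorem for compact self-adjoint operators and Hoeffding's inequality.

### 3.2 Earlier Proofs and Sources of Ideas

In [1], part 1 is proved by approximating $W$ with a step graphon, labeling the vertices at random, and running path coupling with separate weights for good and bad vertices. These steps can be bypassed by combining two known facts: the spectral condition for rapid mixing of Hayes [6] (see also [5]), and the continuity of the spectrum under graph convergence [4, 12]. We prove what we need from both, and claim no novelty for Lemmas 2–4.

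Our main contribution is the proof of part 2. The argument in [1] rests on a phase diagram theorem [1, Theorem 6] and on the convergence of microcanonical free energies [4]. We use neither. That argument also takes $W$ to be positive everywhere, in the proof of [1, Lemma 14], and its bottleneck, the set of balanced configurations, does not work for every graphon. For example, on two disjoint cliques of size $n/2$ the two magnetizations are independent, symmetric, and identically distributed. They therefore cancel with probability at least $1/(n/2+1)$ at every temperature. Our proof needs no positivity or connectivity assumption.

For models with a fixed number of homogeneous blocks, Kim [10], Yang [13], and Jonasson [9] prove slow mixing at low temperature, along with cutoff at high temperature. There the block magnetizations form a Markov chain of fixed dimension, which is not the case for a general sequence $G_n$.

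The ingredients of our lower bound have precedents. Comparing two spin dynamics by a monotone coupling is the method of Holley [8]. Bhamidi, Bresler, and Sly [2] prove slow mixing for exponential random graphs by controlling all local statistics at once, using drift estimates. A small multiple of a positive eigenfunction is a standard subsolution for monotone fixed point equations; it is used for branching processes in [3].

## 4 Organization

Section 5 records two standard facts about the operators $T_n$ and $T$. Sections 6 and 7 prove the two parts of Theorem 1. Section 8, which is not needed for the theorem, applies the same lemmas at the critical temperature.

## 5 Operators of a Convergent Graph Sequence

▶ **Lemma 2.** *If $G_n\to W$, then $\|T_n-T\|\to0$.*

**Proof.** Let $U=W_n-W$ and $K=T_n-T$. For functions with $|a|,|b|\le1$ we have $\langle a,Kb\rangle\le4\|U\|_\square$. Indeed, replacing $a$ by the sign of $Kb$, and then $b$ by the sign of $Ka$, does not decrease the left side. For $\pm1$-valued $a,b$ it is a signed sum of four integrals of $U$ over product sets.

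Let $\|\varphi\|_2\le1$. Since $|U|\le1$, we have $|K\varphi|\le1$ and $|K^2\varphi|\le1$. Hence

$$\|K^2\varphi\|_2^2=\langle K^2\varphi,K(K\varphi)\rangle\le4\|U\|_\square.$$

As $K$ is self-adjoint, $\|K\|^4=\|K^2\|^2\le4\|U\|_\square\to0$. ◀

▶ **Lemma 3.** *If $T\ne0$, then $Tu=\|T\|u$ for some bounded nonzero function $u\ge0$.*

**Proof.** By the spectral theorem there is $\varphi\ne0$ with $T\varphi=\pm\|T\|\varphi$. Put $u=|\varphi|$. Then $Tu\ge|T\varphi|=\|T\|u\ge0$, while $\|Tu\|_2\le\|T\|\|u\|_2$. So $Tu=\|T\|u$. The function $u$ is bounded because $Tu\le\int u$. ◀

## 6 Upper Bound for the Mixing Time

▶ **Lemma 4** (cf. [6]). *If $\|J\|<1$, then $\tau_{mix}(G)\le\big\lceil n\ln(4n)/(1-\|J\|)\big\rceil$.*

**Proof.** Couple two copies of the dynamics, with $X_0$ arbitrary and $Y_0\sim\mu$. Let $d_t(v)=\Pr[X_t(v)\ne Y_t(v)]$. Since $\tanh$ is $1$-Lipschitz, an update at $v$ produces different spins with conditional probability

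$$\tfrac12\big|\tanh((JX_t)(v))-\tanh((JY_t)(v))\big|\le\sum_wJ_{vw}\mathbf 1[X_t(w)\ne Y_t(w)].$$

Hence $0\le d_{t+1}\le(1-\frac1n)d_t+\frac1nJd_t$, and so $\|d_{t+1}\|_2\le\big(1-\frac{1-\|J\|}{n}\big)\|d_t\|_2$ in the Euclidean norm. As $\|d_0\|_2\le\sqrt n$, the distance from the law of $X_t$ to $\mu$ is at most

$$\Pr[X_t\ne Y_t]\le\sum_vd_t(v)\le\sqrt n\,\|d_t\|_2\le n\,e^{-(1-\|J\|)t/n}.$$

This is at most $1/4$ at the stated time. ◀

**Proof of Theorem 1.1.** By (2) and Lemma 2, $\|J\|\le\beta\|T_n\|\to\beta\lambda_1(W)<1$. Apply Lemma 4. ◀

## 7 Lower Bound for the Mixing Time

We use Hoeffding's inequality [7] in the following form. A sum of $n$ independent random variables with values in $[-b,b]$ falls below its mean by $\delta>0$ or more with probability at most $\exp(-\delta^2/(2nb^2))$.

The first lemma is a criterion for slow mixing on a single graph.

▶ **Lemma 5.** *Suppose that $\delta>0$, that $g\in\mathbb R^V$ has at least one positive coordinate, and that*

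$$J\tanh g\ge g+\delta.\tag{3}$$

*Then $\tau_{mix}(G)\ge\frac1{4n}\exp\big(\frac{\delta^2n}{2\beta^2}\big)-1$.*

**Proof.** Let $D=\{\sigma:J\sigma\ge g\}$. Since $g$ has a positive coordinate, $\sigma$ and $-\sigma$ cannot both lie in $D$. Thus $\mu(D)\le1/2$.

Let $Y_0$ have independent spins with means $\tanh g(v)$. Let $Y_t$ evolve by rule (1) with the fixed number $g(v)$ in place of the local field. Each step resamples one spin from its own marginal, so every $Y_t$ has the same product law. By (3), $\mathbb E[JY_t]\ge g+\delta$. Hoeffding's inequality with $b=\beta/n$ and a union bound over the vertices give

$$\Pr[Y_t\notin D]\le p:=n\exp\Big(-\frac{\delta^2n}{2\beta^2}\Big).$$

Couple $Y_t$ with the Glauber dynamics $X_t$ started from all plus, so that $X_0\ge Y_0$. If $X_s\ge Y_s$ and $Y_s\in D$, then

$$JX_s\ge JY_s\ge g,$$

because $J$ has nonnegative entries. Hence $X_s\in D$, and rule (1) gives $X_{s+1}\ge Y_{s+1}$. By induction, $X_t\in D$ whenever $Y_0,\dots,Y_t\in D$. Therefore $\Pr[X_t\notin D]\le(t+1)p$.

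At $t=\tau_{mix}(G)$ the left side is at least $1-\mu(D)-1/4\ge1/4$, which proves the bound. ◀

The second lemma supplies the vector $g$.

▶ **Lemma 6.** *Let $G_n\to W$ and $\theta:=\beta\lambda_1(W)>1$. There is $\delta=\delta(W,\beta)>0$ such that, for all large $n$, some $g_n\in\mathbb R^{V(G_n)}$ with a positive coordinate satisfies (3).*

**Proof.** Take $u$ from Lemma 3, and let $S=\{u>0\}$ and $Z=\{u=0\}$. Since $\theta>1$ and $u$ is bounded, we can scale $u$ down so that

$$\tanh(\theta u)>u\quad\text{on }S.\tag{4}$$

The function $T\mathbf 1_Z$ is nonnegative and $\langle u,T\mathbf 1_Z\rangle=\lambda_1(W)\langle u,\mathbf 1_Z\rangle=0$, so it vanishes on $S$. For $\delta>0$ define

$$f=u-\mathbf 1_Z,\qquad g=\beta Tf-2\delta,\qquad g_n=\beta T_nf-2\delta.$$

Then $g=\theta u-2\delta$ on $S$, and $g_n$ is a vector.

*Choice of $\delta$.* Consider the function $(f-\tanh g)_+$. On $Z$ it is zero, since $f=-1$ there. On $S$ it equals $(u-\tanh(\theta u-2\delta))_+$. By (4) this is at most $2\delta$, and at each point of $S$ it is zero once $\delta$ is small enough. Dominated convergence gives

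$$\frac1\delta\int(f-\tanh g)_+\to0\quad\text{as }\delta\to0.$$

So we can fix $\delta>0$ small enough that

$$\beta\int(f-\tanh g)_+<\delta\qquad\text{and}\qquad\int g_+>0,\tag{5}$$

where the second inequality holds as soon as $2\delta<\theta\|u\|_\infty$.

*Passing to $G_n$.* By Lemma 2, $g_n\to g$ in $L_2$. Since $\tanh$ and $(\cdot)_+$ are $1$-Lipschitz, both inequalities in (5) hold with $g_n$ in place of $g$ for all large $n$. The second shows that $g_n$ has a positive coordinate. The first, together with (2) and $0\le W_n\le1$, gives at every vertex

$$g_n+2\delta-J\tanh g_n=\beta T_n(f-\tanh g_n)\le\beta\int(f-\tanh g_n)_+<\delta.$$

This is (3). ◀

**Proof of Theorem 1.2.** Apply Lemma 5 to the vectors from Lemma 6. Any positive $c<\delta^2/(2\beta^2)$ works. ◀

## 8 Examples at Critical Temperature

It is observed in [1], using random graphs, that the limit graphon need not determine the speed of mixing when $\beta\lambda_1(W)=1$. Lemmas 4 and 5 give deterministic examples.

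Let $W$ be the indicator of $[0,\frac12]^2$ and let $\beta=2$, so that $\beta\lambda_1(W)=1$. For large $n$ let $k=\lfloor n/2\pm n/\ln n\rfloor$, and let $G_n^\pm$ consist of a clique on $k+1$ vertices and $n-k-1$ isolated vertices. Both sequences converge to $W$. In each case $\|J\|=2k/n=1\pm\varepsilon$ with $\varepsilon=\Theta(1/\log n)$.

### 8.1 Fast Mixing

Lemma 4 gives $\tau_{mix}(G_n^-)=O(n\log^2n)$. This is a logarithmic factor more than the bound stated in [1] for its example.

### 8.2 Slow Mixing

On $G_n^+$ take $g=\sqrt\varepsilon$ on the clique and $g=-1$ elsewhere. Since $\tanh s\ge s-s^3/3$ for $s\ge0$, for $\varepsilon\le1$ we have

$$(1+\varepsilon)\tanh\sqrt\varepsilon\ge\sqrt\varepsilon+\varepsilon^{3/2}/3.$$

Thus (3) holds with $\delta=\varepsilon^{3/2}/3$, and Lemma 5 gives $\tau_{mix}(G_n^+)=\exp(\Omega(n/\log^3n))$.

## References

1. R. Acharyya and D. Štefankovič. Glauber dynamics for Ising model on convergent dense graph sequences. In *APPROX/RANDOM 2017*, LIPIcs 81, 23:1–23:22, 2017.
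2. S. Bhamidi, G. Bresler, and A. Sly. Mixing time of exponential random graphs. *Annals of Applied Probability*, 21(6):2146–2170, 2011.
3. B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31(1):3–122, 2007.
4. C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Annals of Mathematics*, 176(1):151–219, 2012.
5. M. Dyer, L. A. Goldberg, and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Annals of Applied Probability*, 19(1):71–107, 2009.
6. T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS 2006*, pages 39–46, 2006.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
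8. R. Holley. Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 36:227–231, 1974.
9. J. Jonasson. The mixing time of mean-field Gibbs–Ornstein–Uhlenbeck processes. arXiv:2610.08103, 2026.
10. H. Kim. Cutoff phenomenon of the Glauber dynamics for the Ising model on complete multipartite graphs in the high temperature regime. arXiv:2102.05279, 2021.
11. D. A. Levin, M. J. Luczak, and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146:223–265, 2010.
12. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
13. S. Yang. Cutoff and dynamical phase transition for the general multi-component Ising model. arXiv:2112.04976, 2021.
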